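\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Id}{\operatorname{Id}}

\begin{document}
\title{\Large\bf Minimal control time for a heat equation with a spatial-temporal interaction operator, with and without noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.5in}
\noindent{\bf Abstract.} We study a linear stochastic heat equation with constant coefficients. Its drift contains an exponentially weighted average of the state over the last $\delta$ units of time and over a ball of radius $\theta$. The controls have no sign constraint, but must vanish on a fixed compact reserve lying at distance more than $\theta$ from the boundary. A time average alone makes it impossible to bring all data to rest once the reserve has an interior point. We first show that, without noise, the space average removes this obstruction for every such reserve. We then bound the minimal time from both sides by a Kalman index of arithmetic progressions with step $\theta$. For a convex reserve with nonempty interior and diameter $\ell\notin2\theta\mathbb N$, the minimal time is exactly $\delta\lceil \ell/(2\theta)\rceil$. Next we add multiplicative Brownian noise of any nonzero strength and allow controls in both drift and diffusion. Controllability is then lost at all times if the reserve contains a closed ball of radius $\theta$, and survives if its diameter is less than $2\theta$. As an application, we find the minimal time for all balls, with and without noise.
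\end{minipage}
\end{center}

\section{Introduction}

When the growth of a population responds to its density at nearby places and recent times, the resulting stochastic partial differential equation (SPDE) is nonlocal in both variables. Gou et al.\ \cite{GHWZ} modelled this by a spatial-temporal interaction operator, whose basic example is
\begin{equation}\label{S}
SX(t,x)=\int_{R_\theta}\int_{t-\delta}^{t}e^{-\rho_1(t-s)}e^{-\rho_2|y|}X(s,x+y)\,ds\,dy,
\qquad R_\theta=\{y\in\R^d:|y|<\theta\}.
\end{equation}
It combines the moving average in time with the space mean of Agram et al.\ \cite{AHO}. In the optimal harvesting problems of \cite{GHWZ}, every point of the habitat may be harvested. Here we close part of the habitat and ask whether the population can still be steered exactly. We begin with what is known when only one kind of nonlocality is present.

Memory is an obstacle to control. Ivanov and Pandolfi \cite{IP}, Guerrero and Imanuvilov \cite{GI}, and Zhou and Gao \cite{ZG} proved that various heat equations with memory are not null controllable, or not controllable to rest. Recently, Souza and Vanlaere \cite{SV} treated kernels depending on $x$. Under a nondegeneracy condition at a single point outside the closure of the control region, null controllability fails. The known remedies are to let the kernel or the delay coefficient vanish rapidly at the final time (see \cite{ABDM} and the discussion in \cite{SV}), or to move the control region until it has swept the whole domain \cite{CZZ,LZZ,WZZ}. In all of these works the memory term is local in space.

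For terms that are nonlocal in space only, Fern\'andez-Cara et al.\ \cite{FLZ} obtained null controllability from any open set under analyticity and decay assumptions on the kernel. See \cite{ELT,Ol} for extensions and \cite{CCEM} for a survey. These results have no memory term. For stochastic parabolic equations without nonlocal terms, Tang and Zhang \cite{TZ} proved null controllability using controls in both the drift and the diffusion.

This suggests the following question. Does the memory in \eqref{S} still prevent control from a fixed region, now that it is spread over a ball? We consider the system
\begin{equation}\label{SPDE}
\begin{cases}
dX=\big(\tfrac12\Delta X+aX+b\,SX-u\big)dt+\big(\sigma_1X+\sigma_2SX+v\big)dB_t, &(t,x)\in(0,\infty)\times D;\\
X(t,x)=0, &(t,x)\in(0,\infty)\times\partial D;\\
X(0,x)=X_0(x),\quad X(t,x)=\eta(t,x), &(t,x)\in(-\delta,0)\times D,
\end{cases}
\end{equation}
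where $X$ is extended by zero outside $D$. For $v=0$ it includes the population model of \cite[Section 5]{GHWZ} with constant coefficients and no jumps. We regard $X$ as the deviation of the density from a target trajectory, so neither $X$ nor the controls have a prescribed sign. The following assumption is in force throughout.

\begin{assumption}\label{A}
The set $D\subset\R^d$, $d\ge1$, is bounded and open. The constants satisfy $\delta,\theta>0$, $\rho_1,\rho_2\ge0$, $a,b,\sigma_1,\sigma_2\in\R$ and $b\ne0$. The reserve $G$ is a nonempty compact set with $G+\overline{R_\theta}\subset D$. Admissible controls $u,v$ vanish a.e.\ on $G$.
\end{assumption}

\begin{prob}\label{P}
Call \eqref{SPDE} controllable to rest at time $T$ if, for all $X_0\in L^2(D)$ and $\eta\in L^2((-\delta,0)\times D)$, some admissible control gives $X(t)=0$ for all $t\ge T$ almost surely. Find the infimum $T^*\in[0,\infty]$ of these times.
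\end{prob}

The controls may act until time $T+\delta$. Thus the property in Problem \ref{P} is null controllability at time $T+\delta$ of the full state, history included.

Our answer uses an integer $N(G)$, which is computed from the way $G$ meets arithmetic progressions of step length $\theta$. Write $G^\circ$ for the interior of $G$. If $\sigma_1=\sigma_2=0$, we prove that
\[
\delta N(G^\circ)\le T^*\le\delta N(G)<\infty .
\]
For a convex reserve with nonempty interior and diameter $\ell\notin2\theta\mathbb N$, this becomes
\[
T^*=\delta\Big\lceil\frac{\ell}{2\theta}\Big\rceil .
\]
The reason is that the jump of the kernel at $|y|=\theta$ carries singularities a distance $\theta$, and each such step costs one delay $\delta$. To our knowledge, this is the first result on controllability to rest for a heat equation with a time-invariant space-time memory and a fixed control region that misses an open set. Our control region must contain a boundary layer of width $\theta$, but the reserve is otherwise arbitrary.

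Noise changes the answer. If $(\sigma_1,\sigma_2)\neq(0,0)$, then $T^*=\infty$ whenever $G$ contains a closed ball of radius $\theta$, whereas $T^*=\delta$ whenever $N(G)=1$ and $G^\circ\ne\emptyset$. These two cases cover all balls, although not all reserves.

The paper is organized in the following way. Section 2 defines $N(G)$ and collects properties of $S$. Section 3 gives the sufficient condition without noise and the necessary condition. Section 4 treats the effect of noise. Section 5 computes $T^*$ in examples.

\section{Preliminaries}

Let $B$ be a one-dimensional $(\mathscr F_t)$-Brownian motion on a filtered probability space satisfying the usual conditions. We write $\langle f,g\rangle=\int fg\,dx$, without complex conjugation.

\begin{defn}\mbox{}
\begin{itemize}
\item $H=L^2(D)$ and $V=H^1_0(D)$. The Dirichlet Laplacian is $\Delta_D$.
\item $\mathbb L^2(H)$ is the set of progressively measurable processes $f$ with $\mathbb E\int_0^t\|f\|_H^2ds<\infty$ for all $t$, and $\mathbb L^2(V)$ is defined likewise. A control is admissible if $u,v\in\mathbb L^2(H)$ and both vanish a.e.\ on $G$.
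\item $\mathcal S$ is the set of $Y\in\mathbb L^2(V)$ with continuous paths in $H$ such that $dY=(\frac12\Delta Y+f)dt+g\,dB_t$ in $V^*$ for some $f,g\in\mathbb L^2(H)$.
\item $\mathcal H^n$ is the space of functions on $\R\times\R^d$ with $\partial_t^l\partial_x^\beta Y\in L^2$ for $2l+|\beta|\le2n$.
\item $\Sigma^r$ is the set of $p\in C^\infty(\R^d)$ with $|\partial^\beta p(\xi)|\le C_\beta(1+|\xi|)^{r-|\beta|}$ for all $\beta$. The Fourier multiplier with symbol $p$ is $\Op(p)$.
\end{itemize}
\end{defn}

Since $\int_0^t\|SX\|_H^2ds\le C\int_{-\delta}^t\|X\|_H^2ds$, the usual energy estimate and Picard iteration give a unique solution $X\in\mathcal S$ of \eqref{SPDE}. Conversely, a process $X\in\mathcal S$ with the prescribed data solves \eqref{SPDE} for some admissible control as soon as its coefficients satisfy
\begin{equation}\label{traj}
f=aX+b\,SX,\qquad g=\sigma_1X+\sigma_2SX\qquad\text{a.e.\ on }G .
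\end{equation}

We factor $S=MK$, where
\[
My(t)=\int_{t-\delta}^te^{-\rho_1(t-s)}y(s)\,ds,\qquad Kf=k*f,\qquad k(y)=e^{-\rho_2|y|}\mathbb I_{R_\theta}(y),
\]
and put
\[
P=\partial_t-\tfrac12\Delta-a,\qquad L=P-bMK .
\]
The operators $P$, $M$, $K$ commute on $\R\times\R^d$. We fix $\psi\in C_c^\infty(D)$ with $0\le\psi\le1$ and $\psi=1$ near $G+\overline{R_\theta}$.

\begin{defn}\label{index}
Let $(Jc)_l=c_{l-1}+c_{l+1}$ for sequences $c=(c_l)_{l\in\Z}$. For a finite set $A\subset\Z$, let $\kappa(A)$ be the least $n\ge0$ such that $c=0$ is the only sequence for which $c,Jc,\dots,J^nc$ are all supported in $A$. For a bounded set $F\subset\R^d$, put
\[
N(F)=\max\big\{\kappa\big(\{l\in\Z:x+l\theta\nu\in F\}\big):\ x\in\R^d,\ |\nu|=1\big\}.
\]
\end{defn}

Thus $\kappa(A)$ is Kalman's observability index for the path graph $\Z$ observed outside $A$.

\begin{prop}\label{convex}
The number $N(F)$ is finite and nondecreasing in $F$, and it is positive if $F\ne\emptyset$. If $G$ has diameter $\ell$, then $N(G)\le\lfloor\ell/(2\theta)\rfloor+1$. If $G$ is also convex with nonempty interior, then
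\[
N(G)=\lfloor\ell/(2\theta)\rfloor+1,\qquad N(G^\circ)=\lceil\ell/(2\theta)\rceil .
\]
\end{prop}

\begin{proof}
Clearly $\kappa$ is monotone, and positive on nonempty sets. Each application of $J$ moves both extreme points of a finite nonempty support outwards by one. Hence $\kappa(A)=\lceil n/2\rceil$ if $A$ consists of $n$ consecutive integers. The indices of the points of a progression that lie in $G$ are contained in $\lfloor\ell/\theta\rfloor+1$ consecutive integers. In the convex case they are consecutive, and their largest possible number is $\lfloor\ell/\theta\rfloor+1$ for $G$ and $\lceil\ell/\theta\rceil$ for $G^\circ$.
\end{proof}

The next two propositions describe the two factors of $S$.

\begin{prop}\label{invM}
If $y\in L^1(-\delta,\infty)$ vanishes for large $t$, then
\begin{equation}\label{inv}
y(t)=-\sum_{n\ge1}e^{n\rho_1\delta}\big((\partial_t+\rho_1)My\big)(t+n\delta)\qquad\text{for a.e.\ }t>-\delta .
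\end{equation}
In particular, if $My=0$ on $(\tau,\infty)$ with $\tau\ge0$, then $y=0$ a.e.\ on $(\tau-\delta,\infty)$.
\end{prop}

\begin{proof}
We have $(\partial_t+\rho_1)My(t)=y(t)-e^{-\rho_1\delta}y(t-\delta)$, so the sum telescopes.
\end{proof}

\begin{prop}\label{symbol}
Let $\alpha=(d+1)/2$. Then
\begin{equation}\label{K}
K=\Lambda\big(U+U^{-1}+\Op(q)\big),\qquad \Lambda=\Op(w),\quad U=\Op(e^{i\Phi}).
\end{equation}
Here $q\in\Sigma^{-1}$, and $w$ is positive and radial with $w\in\Sigma^{-\alpha}$ and $1/w\in\Sigma^{\alpha}$. The function $\Phi$ is smooth and real, and $\Phi(\xi)-\theta|\xi|$ agrees with an element of $\Sigma^0$ for large $|\xi|$.
\end{prop}

\begin{proof}
Let $k_0$ be the product of $k$ with a radial cutoff in $C_c^\infty(R_\theta)$ that equals $1$ near $0$. Then $k_0=f_1+|y|f_2$ with $f_1,f_2\in C_c^\infty$, so $\widehat{k_0}\in\Sigma^{-d-1}\subset\Sigma^{-\alpha-1}$.

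By stationary phase \cite[Section 7.7]{Ho}, the surface measure of the unit sphere has Fourier transform $2\operatorname{Re}(e^{i|\xi|}h(|\xi|))$ for large $|\xi|$, where $h$ is an elliptic classical symbol of order $-(d-1)/2$. For $d=1$ this holds with $h=1$. Write $\widehat{k-k_0}$ in polar coordinates and integrate by parts repeatedly in the radius. Boundary terms arise only at radius $\theta$. For large $|\xi|$ we obtain
\[
\widehat{k-k_0}(\xi)=2\operatorname{Re}\big(e^{i\theta|\xi|}h_1(|\xi|)\big),
\]
where $h_1(s)$ is a classical symbol with leading part $e^{-\rho_2\theta}\theta^{d-1}h(\theta s)/(is)$. It is elliptic of order $-\alpha$. Take $w=|h_1|$ and $\Phi=\theta|\xi|+\arg h_1$ for large $|\xi|$, extend both smoothly and radially with $w>0$, and put $q=\widehat k/w-2\cos\Phi$.
\end{proof}

Finally, we need to solve the heat equation with little enlargement of the support in time. Jones \cite{Jo} proved that, for every $\varepsilon>0$, the heat operator has a fundamental solution supported in the strip $0\le t\le\varepsilon$. Its use in control theory goes back to Littman \cite{Li}.

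\begin{prop}\label{jones}
For each $\varepsilon>0$ there is a linear operator $E_\varepsilon$ with the following property. If $n\ge0$ and $g\in\mathcal H^n$ is supported in $[0,\tau]\times\overline D$, then $E_\varepsilon g$ is supported in $[0,\tau+\varepsilon]\times\supp\psi$,
\[
\|E_\varepsilon g\|_{\mathcal H^{n+1}}\le C_{n,\tau,\varepsilon}\|g\|_{\mathcal H^n},\qquad\text{and}\qquad PE_\varepsilon g=g\ \text{ on }\R\times\{\psi=1\}^\circ .
\]
\end{prop}

\begin{proof}
After rescaling and multiplication by $e^{at}$, Jones' theorem gives a real fundamental solution $E$ of $P$ supported in $[0,\varepsilon]\times\R^d$. Put $E_\varepsilon g=\psi\,(E*g)$. Only the estimate needs proof. By hypoellipticity, $E$ differs from the Gaussian fundamental solution $E^0$ by a smooth function. For $c>a$, the Fourier transform of $e^{-ct}E^0$ is $(is+c-a+|\xi|^2/2)^{-1}$, and this multiplier maps $\mathcal H^n$ to $\mathcal H^{n+1}$. The estimate follows because $g$ and $E_\varepsilon g$ are supported in fixed compact sets.
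\end{proof}

\section{Controllability conditions}

\subsection{A sufficient condition}

The main step is a Kalman-type identity for $K$. Let $\mathfrak A$ be the set of bounded operators $W$ on $L^2(\R^d)$ whose conjugate by the translation by $y$ is a norm-$C^\infty$ function of $y\in\R^d$. This algebra is closed under adjoints and under inverses of invertible elements, and it contains all bounded Fourier multipliers. All iterated commutators of $W\in\mathfrak A$ with $\partial_{x_1},\dots,\partial_{x_d}$ are bounded on $L^2$. Hence $W$ is bounded on $H^n(\R^d)$ for every $n\in\Z$, and $[\Delta,W]$ is bounded from $H^1$ to $L^2$.

\begin{prop}\label{kalman}
Let $N=N(G)$. There are real operators $W_0,\dots,W_N\in\mathfrak A$ and a neighbourhood of $G$ on which every function in their ranges vanishes, such that
\begin{equation}\label{KI}
K^N=\sum_{j=0}^NK^jW_j .
\end{equation}
\end{prop}

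\begin{proof}
The proof has four steps. Step 3 is a compactness--uniqueness argument in the manner of \cite{BLR}. Step 4 is the Gramian construction of the Hilbert uniqueness method; compare \cite{DL} for its regularity.

{\bf Step 1: An identity along each progression.} Fix $(x,\nu)$ and let $A=\{l:x+l\theta\nu\in G\}$. The Laurent polynomials $z^l(z+z^{-1})^j$ with $l\notin A$ and $0\le j\le N$ span all Laurent polynomials. Indeed, a linear functional annihilating them is a sequence $c$ with $(J^jc)_l=0$ for these $j$ and $l$, and then $c=0$ because $\kappa(A)\le N$. So the constant $1$ is a finite combination of them. Since $G$ is closed, the finitely many points $x+l\theta\nu$ involved stay outside $G$ when $(x,\nu)$ varies slightly.

Let $\mathcal B$ be a closed ball with $G\subset\mathcal B^\circ$. By compactness, a product of sufficiently fine partitions of unity gives finitely many $\varphi_m\in C_c^\infty(\R^d)$ and $\pi_m\in C^\infty(\mathbb S^{d-1})$, finite sets $I_m\subset\Z$ and numbers $h_{mjl}$ with three properties. First, $\sum_m\varphi_m(x)\pi_m(\nu)=1$ on $\mathcal B\times\mathbb S^{d-1}$. Second,
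\begin{equation}\label{laurent}
1=\sum_{j=0}^N\sum_{l\in I_m}h_{mjl}\,z^l(z+z^{-1})^j\qquad\text{for each }m.
\end{equation}
Third, the compact sets $\supp\varphi_m+l\theta\supp\pi_m$, $l\in I_m$, do not meet $G$. Removing these sets from $\mathcal B^\circ$ leaves an open neighbourhood $\mathcal O$ of $G$. We also write $\pi_m$ for the symbol $\pi_m(\xi/|\xi|)$ multiplied by a fixed cutoff that vanishes near $0$ and equals $1$ for $|\xi|\ge1$.

{\bf Step 2: A left parametrix.} Let $\zeta\in C_c^\infty(\mathcal O)$ be real, and put $\chi=1-\zeta$ and $\widetilde K=\Lambda^{-1}K$. For an integer $r\ge0$, the operator $\Lambda^r\zeta\Lambda^{-r}-\zeta$ has, on the Fourier side, the kernel
\[
(2\pi)^{-d}\,\widehat\zeta(\xi-\xi')\Big(\frac{w(\xi)^r}{w(\xi')^r}-1\Big)=O\big((1+|\xi-\xi'|)^{-d-1}(1+|\xi|)^{-1}\big),
\]
with a constant controlled by a Schwartz seminorm of $\zeta$. By Schur's test it is a norm limit of Hilbert--Schmidt operators, so it is compact. The same bound shows that $\Lambda^r\zeta\Lambda^{-r}\in\mathfrak A$. Define
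\[
O_j=\Lambda^{N-j}\chi K^j\Lambda^{-N}=(\Lambda^{N-j}\chi\Lambda^{j-N})\widetilde K^j\in\mathfrak A,\qquad0\le j\le N .
\]
Writing $\equiv$ for equality modulo compact operators on $L^2(\R^d)$, we have $O_j\equiv\chi\widetilde K^j$.

Put $C_{ml}=\varphi_m\Op(\pi_m)U^l$ for $l\in I_m$. The kernel of $C_{ml}\zeta$ is the oscillatory integral
\[
(2\pi)^{-d}\varphi_m(x)\zeta(y)\int e^{i((x-y)\cdot\xi+l\theta|\xi|)}\,\pi_m(\xi)e^{il(\Phi(\xi)-\theta|\xi|)}\,d\xi ,
\]
whose amplitude lies in $\Sigma^0$. The gradient of the phase is $x+l\theta\xi/|\xi|-y$. By the choice of $\mathcal O$, it is bounded away from zero on the support. Integration by parts shows that the kernel is smooth. It has compact support, so $C_{ml}\zeta\equiv0$.

By \eqref{K}, the multiplier $\widetilde K^j-(U+U^{-1})^j$ has a symbol tending to zero at infinity. The product of $\varphi_m$ with such a multiplier is compact. Substituting $z=U$ in \eqref{laurent}, we therefore get
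\[
\varphi_m\Op(\pi_m)=\sum_{j,l}h_{mjl}C_{ml}(U+U^{-1})^j
\equiv\sum_{j,l}h_{mjl}C_{ml}\chi\widetilde K^j
\equiv\sum_{j,l}h_{mjl}C_{ml}O_j .
\]
Moreover, $\zeta\equiv\zeta\sum_m\varphi_m\Op(\pi_m)$ and $\chi\equiv O_0$. Hence $\Id\equiv\sum_jC_jO_j$ for some bounded operators $C_j$. It follows that the map $\mathbf O_\zeta:f\mapsto(O_0f,\dots,O_Nf)$ has closed range and finite-dimensional kernel. This holds for every real $\zeta\in C_c^\infty(\mathcal O)$.

{\bf Step 3: Injectivity.} Now fix real $\zeta,\zeta'\in C_c^\infty(\mathcal O)$ with $\zeta=1$ near $G$ and $\zeta'=1$ near $\supp\zeta$. Suppose that $\mathbf O_\zeta f=0$. Then the distributions $K^j\Lambda^{-N}f$, $0\le j\le N$, are supported in $\supp\zeta$. Since $K$ and $\Lambda$ commute with translations, all small translates of $f$ lie in the finite-dimensional space $\ker\mathbf O_{\zeta'}$. Distinct translates of a nonzero $L^2$ function are linearly independent, as one sees by taking Fourier transforms. So $f=0$, and $\mathbf O_\zeta$ is bounded below.

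{\bf Step 4: Conclusion.} By Step 3, $\Gamma=\sum_jO_j^*O_j$ is invertible, and $\Gamma^{-1}\in\mathfrak A$. Multiply the identity $\Id=\sum_jO_j^*O_j\Gamma^{-1}$ by $\Lambda^N$ on the left and by $\widetilde K^N$ on the right. Since $\Lambda^NO_j^*=K^j\chi\Lambda^{N-j}$, we obtain \eqref{KI} with
\[
W_j=\chi\Lambda^{N-j}O_j\Gamma^{-1}\widetilde K^N .
\]
Every factor is real and belongs to $\mathfrak A$, and $\chi=0$ near $G$.
\end{proof}

\begin{thm}\label{suff}
Suppose that Assumption \ref{A} holds and $\sigma_1=\sigma_2=0$. Then \eqref{SPDE} is controllable to rest at every time $T>\delta N(G)$. One can take $v=0$ and a deterministic $u\in L^2((0,T+\delta)\times D)$ that depends linearly and boundedly on $(X_0,\eta)$.
\end{thm}

\begin{proof}
We first reach rest with a source acting everywhere, and then remove that source from $G$ algebraically. This is in the spirit of the algebraic solvability method of \cite{CL}.

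{\bf Step 1.} Write $N=N(G)$ and $T=N\delta+(N+1)\varepsilon$. Let $\vartheta$ be smooth, with $\vartheta(0)=1$ and $\vartheta=0$ on $[\varepsilon,\infty)$. Put $X^\sharp(t)=\vartheta(t)e^{t\Delta_D/2}X_0$ for $t\ge0$, and $X^\sharp=\eta$ on $(-\delta,0)$. Let $g=-LX^\sharp$ on $(0,\infty)\times D$, extended by zero. Then $g\in L^2$ is supported in $[0,\delta+\varepsilon]\times\overline D$.

By Proposition \ref{jones}, the function $Y=E_\varepsilon^Ng$ belongs to $\mathcal H^N$ and vanishes unless $0\le t\le\delta+(N+1)\varepsilon$. It satisfies $P^NY=g$ for all $t$ and all $x$ near $G$.

{\bf Step 2.} Set $Q_0=0$ and $Q_j=\sum_{n=0}^{j-1}P^{j-1-n}(bMK)^n$, so that $LQ_j=P^j-(bMK)^j$. Define
\[
Z=Q_NY-\sum_{j=0}^N(bM)^{N-j}Q_jW_jY .
\]
The operators $W_j$, $K$ and $M$ preserve $\mathcal H^N$. Each term of $Z$ contains at most $N-1$ factors $P$, so $Z\in\mathcal H^1$. Each term contains at most $N-1$ factors $M$, so $Z$ vanishes unless $0\le t\le T$. In particular $Z(0)=Z(T)=0$. By \eqref{KI},
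\begin{align*}
LZ&=P^NY-(bM)^N\Big(K^N-\sum_{j=0}^NK^jW_j\Big)Y-\sum_{j=0}^N(bM)^{N-j}P^jW_jY\\
&=P^NY-\sum_{j=0}^N(bM)^{N-j}P^jW_jY .
\end{align*}
The last sum vanishes near $G$, because $P$ and $M$ are local in $x$. Thus $LZ=g$ near $G$.

{\bf Step 3.} Let $X=X^\sharp+\psi Z$. It has the prescribed data, belongs to $\mathcal S$, and vanishes for $t\ge T$. By the choice of $\psi$, we have $L(\psi Z)=LZ$ near $G$. Hence $u=-LX=g-L(\psi Z)$ is square integrable on $(0,\infty)\times D$, and it vanishes on $G$ and for $t>T+\delta$. Each operation above is linear and bounded.
\end{proof}

\subsection{A necessary condition}

We first check that $U^{-l}$ moves a wave packet by $l\theta$ in the direction of its frequency. As usual, $O(\lambda^{-\infty})$ means $O(\lambda^{-n})$ for every $n$.

\begin{prop}\label{packet}
Let $\gamma\in C_c^\infty(\R^d)$, $|\nu|=1$, $\gamma_\lambda(x)=e^{i\lambda x\cdot\nu}\gamma(x)$, $p\in\Sigma^r$ and $l\in\Z$. As $\lambda\to\infty$, the $L^2$ norm of $\Op(p)U^{-l}\gamma_\lambda$ outside $\supp\gamma+l\theta\nu$ is $O(\lambda^{-\infty})$, and
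\[
\Op(p)U^{-l}\gamma_\lambda=p(\lambda\nu)e^{-il\Phi(\lambda\nu)}e^{i\lambda x\cdot\nu}\gamma(x-l\theta\nu)+O_{L^2}(\lambda^{r-1/2}).
\]
\end{prop}

\begin{proof}
The left side equals $e^{i\lambda x\cdot\nu}(\Op(p_\lambda)\gamma)(x-l\theta\nu)$, where
\[
p_\lambda(\xi)=p(\lambda\nu+\xi)\exp\big(-il[\Phi(\lambda\nu+\xi)-\theta\nu\cdot\xi]\big).
\]
For $|\xi|\le\lambda^{1/2}$, the derivatives of order $n\ge1$ of the bracket are $O(\lambda^{-n/2})$. Hence $\partial^\beta p_\lambda=O(\lambda^{r-|\beta|/2})$ there. Since $\widehat\gamma$ decreases rapidly, replacing $p_\lambda$ by its Taylor polynomial of degree $n-1$ at $0$ changes $\Op(p_\lambda)\gamma$ by $O_{L^2}(\lambda^{r-n/2})$. A polynomial multiplier does not enlarge supports, which proves the first assertion. The case $n=1$ is the second.
\end{proof}

\begin{thm}\label{nec}
Suppose that Assumption \ref{A} holds, with arbitrary $\sigma_1,\sigma_2$.
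\begin{enumerate}[(i)]
\item If \eqref{SPDE} is controllable to rest at time $T$, then $T\ge\delta N(G^\circ)$.
\item If $G$ contains a closed ball of radius $n\theta$ for an integer $n\ge1$, and $\eta>0$ a.e., then no admissible control brings $X$ to rest almost surely at a time $T<(n+1)\delta$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $X$ be at rest from time $T$ on, and put $Y=\psi\,\mathbb EX$ for $t>-\delta$. For $t>0$ we have
\[
PY=\psi\,(bS\,\mathbb EX-\mathbb Eu)-\nabla\psi\cdot\nabla\mathbb EX-\tfrac12(\Delta\psi)\mathbb EX .
\]
Consequently,
\begin{equation}\label{LY}
f:=LY\in L^2((0,\infty)\times\R^d),\qquad f=0\text{ a.e.\ on }G,\qquad Y=0\text{ for }t\ge T .
\end{equation}

{\bf Step 1: Test functions for (i).} Let $N=N(G^\circ)$, which we may assume positive. Suppose that the system is controllable to rest at some $T<N\delta$. By increasing $T$ we may assume that $T>(N-1)\delta$.

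By Definition \ref{index}, there are $x_0$, $\nu$ and $c\ne0$ such that $c,Jc,\dots,J^{N-1}c$ are supported in $A=\{l:x_0+l\theta\nu\in G^\circ\}$. Choose a nonzero $\gamma\in C_c^\infty(x_0+R_{\theta/2})$ with $\supp\gamma+l\theta\nu\subset G^\circ$ for all $l\in A$. Define the Schwartz functions $\phi_\lambda=\sum_lc_lU^{-l}\gamma_\lambda$ for $\lambda\in\mathbb N$. By \eqref{K},
\[
K^j\phi_\lambda=\sum_{n=0}^j\binom jn\sum_l(J^nc)_l\,\Op(w^jq^{j-n})U^{-l}\gamma_\lambda .
\]
Proposition \ref{packet} now gives
\begin{equation}\label{small}
\|\Delta^mK^j\phi_\lambda\|_{L^2(\R^d\setminus G)}=O(\lambda^{-\infty})\qquad(0\le j\le N-1,\ m\ge0).
\end{equation}
For $j=N$, the terms with $n<N$ are $O_{L^2}(\lambda^{-N\alpha-1})$. The sequence $J^Nc$ is nonzero and supported in $A+\{-1,1\}$. So the leading parts of the terms with $n=N$ have disjoint supports, all contained in $G+\overline{R_\theta}$. Hence there is $c_0>0$ with
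\begin{equation}\label{large}
\|\psi K^N\phi_\lambda\|_{L^2}\ge c_0\lambda^{-N\alpha}\qquad\text{for large }\lambda .
\end{equation}

{\bf Step 2: Backward propagation.} Given $\eta_0\in H$, take the data $X_0=\eta(t)=\eta_0$ and a control that brings them to rest at time $T$. Put $y_{j,m}(t)=\langle Y(t),\Delta^mK^j\phi_\lambda\rangle$. By \eqref{LY},
\begin{equation}\label{rec}
bMy_{j+1,m}=y_{j,m}'-\tfrac12y_{j,m+1}-ay_{j,m}-\langle f,\Delta^mK^j\phi_\lambda\rangle\qquad\text{on }(0,\infty).
\end{equation}
Call a sequence of distributions negligible on an open interval if its pairing with each test function on that interval is $O(\lambda^{-\infty})$. Derivatives of negligible sequences are negligible.

We claim that $y_{j,m}$ is negligible on $(T-j\delta,\infty)$ for all $0\le j\le N$ and $m\ge0$. For $j=0$ it vanishes there. Suppose the claim holds for some $j\le N-1$, and note that $T-j\delta>0$. By \eqref{small}, \eqref{rec} and $b\neq0$, the sequence $My_{j+1,m}$ is negligible on $(T-j\delta,\infty)$. Apply \eqref{inv}, in which the number of nonzero terms is bounded independently of $\lambda$. This gives the claim for $j+1$.

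Since $T-N\delta<0$, we may test $y_{N,0}$ on an interval of negative times. We find that $\langle\eta_0,\psi K^N\phi_\lambda\rangle=O(\lambda^{-\infty})$ for every $\eta_0\in H$. By the uniform boundedness principle, $\lambda^{N\alpha+1}\psi K^N\phi_\lambda$ is bounded in $L^2$. This contradicts \eqref{large} and proves (i).

{\bf Step 3: Proof of (ii).} We may assume that the ball is centred at $0$ and that $n\delta<T<(n+1)\delta$. By \eqref{LY}, $K^jf=0$ on $R_{(n-j)\theta}$ for $0\le j<n$, and $K^nf(t,0)=0$. For $t>0$ we also have
\begin{equation}\label{rec2}
bMK^{j+1}Y=PK^jY-K^jf .
\end{equation}
Proposition \ref{invM} and induction on $j$ show that $K^jY=0$ on $(T-j\delta,\infty)\times R_{(n+1-j)\theta}$ for $0\le j\le n$.

For $j=n$, equation \eqref{rec2} then reads $bMK^{n+1}Y=-K^nf$ on $(T-n\delta,\infty)\times R_\theta$. Both sides are continuous in $x$, so we may put $x=0$. By Proposition \ref{invM}, $K^{n+1}Y(t,0)=0$ for a.e.\ $t>T-(n+1)\delta$. But for a.e.\ $t<0$ this number equals $K^{n+1}(\psi\eta(t))(0)>0$, a contradiction.
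\end{proof}

\section{The effect of noise}

If $N(G)=1$, the controls can cancel the memory term inside the reserve. This works whatever the noise is.

\begin{thm}\label{noisepos}
Suppose that Assumption \ref{A} holds and $N(G)=1$, as is the case when $G$ has diameter less than $2\theta$. Then, for arbitrary $\sigma_1,\sigma_2$, system \eqref{SPDE} is controllable to rest at every time $T>\delta$. If $\sigma_2=0$, one can take $v=0$.
\end{thm}

\begin{proof}
By Proposition \ref{kalman}, $K(\Id-W_1)=W_0$. Define $\Pi f=\psi\,(\Id-W_1)(\psi f)$. On a fixed neighbourhood of $G$ we then have
\begin{equation}\label{Pi}
\Pi f=f\quad\text{and}\quad K\Pi f=0\qquad(f\in H).
\end{equation}
Since $\Pi\in\mathfrak A$ and $\psi\in C_c^\infty(D)$, the operator $\Pi$ is bounded on $V$, $H$ and $V^*$, and $[\Delta,\Pi]:V\to H$ is bounded. Write $T=\delta+3\varepsilon$ and $t_1=\delta+\varepsilon$. With $\vartheta$ as in the proof of Theorem \ref{suff}, put $\Pi_t=\vartheta(t)\Id+(1-\vartheta(t))\Pi$. Then $Y\mapsto(\Pi_tY(t))_{t\ge0}$ maps $\mathcal S$ into itself.

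We construct $Y\in\mathcal S$ and take $X(t)=\Pi_tY(t)$ for $t\ge0$, with $X=\eta$ for $t<0$. On $[0,t_1]$, let $Y$ solve
\[
dY=\big(\tfrac12\Delta Y+aY+b\,SX\big)dt+(\sigma_1Y+\sigma_2SX)dB_t,\qquad Y(0)=X_0,
\]
with the Dirichlet condition. This linear equation for $Y$ is well posed for the same reason as \eqref{SPDE}.

To continue $Y$, put $y^\sharp(t)=\vartheta(t)e^{t\Delta_D/2}Y(t_1)$ and $y=y^\sharp-E_\varepsilon(Py^\sharp)$. Here $Py^\sharp$ is computed on $(0,\infty)\times D$ and extended by zero. Then $y(0)=Y(t_1)$, $y(t)=0$ for $t\ge2\varepsilon$, and $Py$ is square integrable and vanishes on $G$. Both $y$ and $Py$ depend linearly and boundedly on $Y(t_1)$. For $t\ge t_1$ set
\[
Y(t)=\exp\big(\sigma_1(B_t-B_{t_1})-\tfrac12\sigma_1^2(t-t_1)\big)\,y(t-t_1).
\]
The exponential is independent of $\mathscr F_{t_1}$, so $Y\in\mathcal S$. For $t\ge t_1$, the coefficients of $Y$ on $G$ are $aY$ and $\sigma_1Y$.

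By \eqref{Pi}, $X=Y$ near $G$, so $X$ satisfies \eqref{traj} on $[0,t_1]$. Also $KX(t)=0$ on $G$ for $t\ge\varepsilon$. Hence $SX=0$ on $G$ for $t\ge t_1$, and \eqref{traj} holds for these times too. Finally, $X(t)=0$ for $t\ge T$. If $\sigma_2=0$, the diffusion coefficient of $X$ is $\sigma_1X$ on all of $D$, so $v=0$.
\end{proof}

For large reserves we need two preparations. The first supplies test functions supported in $\overline{R_\theta}$ that reduce \eqref{SPDE} to scalar equations. It adapts a classical construction from the theory of mean-periodic functions \cite{Sc}.

Let $\mathcal R$ be the space of radial functions in $L^2(\R^d;\mathbb C)$ supported in $\overline{R_\theta}$. The entire function
\[
\mathsf k(\mu)=\int k(y)\cos(\sqrt\mu\,y_1)\,dy
\]
has order at most $1/2$, and $\widehat k(\xi)=\mathsf k(\xi\cdot\xi)$. For each zero $\mu\in\mathbb C$ of $\mathsf k$, of multiplicity $m_\mu$, define
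\[
\widehat{\phi_{\mu,m}}(\xi)=\frac{\mathsf k(\xi\cdot\xi)}{(\mu-\xi\cdot\xi)^m},\qquad0\le m\le m_\mu .
\]

\begin{prop}\label{complete}
We have $\phi_{\mu,0}=k$. For $1\le m\le m_\mu$,
\[
\phi_{\mu,m}\in\mathcal R\cap H^2(\R^d),\qquad(\Delta+\mu)\phi_{\mu,m}=\phi_{\mu,m-1}.
\]
If $f\in L^2(\R^d)$ satisfies $\langle f,\phi_{\mu,m}\rangle=0$ for all $\mu$ and $m$, then $\langle f,\varphi\rangle=0$ for all $\varphi\in\mathcal R$.
\end{prop}

\begin{proof}
Suppose the Fourier transform of a compactly supported distribution remains entire after division by a polynomial. Then the quotient is the transform of a distribution whose support has the same convex hull \cite[Theorem 7.3.2]{Ho}. This gives the support of $\phi_{\mu,m}$. Its other properties are read off from the transform.

For the last assertion, it suffices by density to treat radial $\varphi\in C_c^\infty(R_{\theta'})$ with $\theta'<\theta$. Write $\widehat\varphi(\xi)=\mathsf p(\xi\cdot\xi)$, where $\mathsf p$ is entire and $|\mathsf p(s^2)|\le Ce^{\theta'|\operatorname{Im}s|}$. Put
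\[
\mathsf h(z)=\int\widehat f(\xi)\,\frac{\widehat k(\xi)\mathsf p(z)-\widehat\varphi(\xi)\mathsf k(z)}{|\xi|^2-z}\,d\xi .
\]
The fraction is entire in $z$. Its $L^2(d\xi)$ norm is at most $C\exp(C|z|^{1/2})$, by Cauchy's estimate on the set $\big||\xi|^2-z\big|\le1$ and directly elsewhere. So $\mathsf h$ is entire of order at most $1/2$. At a zero $\mu$ of $\mathsf k$, the $z$-derivatives of the fraction of order less than $m_\mu$ are linear combinations of the $\widehat{\phi_{\mu,m}}$. Hence $\mathsf h/\mathsf k$ is entire. By Hadamard's factorization theorem, its order is at most $1/2$.

Let $k_1(r)=\int k(r,y')\,dy'$, with $k_1=k$ if $d=1$. Then $\mathsf k(s^2)=\int_{-\theta}^\theta k_1(r)e^{-isr}dr$, and $k_1(r)\sim c(\theta-r)^{\alpha-1}$ as $r\uparrow\theta$, with $c>0$. Substitute $r=\theta-t/|s|$ and use dominated convergence. Along the rays $\arg s=\pi/4$ and $\arg s=3\pi/4$ this gives
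\[
|\mathsf k(s^2)|\sim c'|s|^{-\alpha}e^{\theta\operatorname{Im}s},\qquad c'>0 .
\]
So $\mathsf p(z)/\mathsf k(z)\to0$ as $z\to\pm i\infty$. On the imaginary axis we have $\big|z/(|\xi|^2-z)\big|\le1$, and therefore
\[
z\,\frac{\mathsf h(z)}{\mathsf k(z)}\longrightarrow\int\widehat f\,\widehat\varphi\,d\xi=(2\pi)^d\langle f,\varphi\rangle\qquad(z\to\pm i\infty).
\]
In particular, $\mathsf h/\mathsf k$ tends to zero along that axis. The Phragm\'en--Lindel\"of theorem in the two half-planes and Liouville's theorem give $\mathsf h=0$. Hence $\langle f,\varphi\rangle=0$.
\end{proof}

The second preparation says that a forcing fixed in advance cannot steer a noisy scalar equation to zero. It rests on the known zero--one law for analytic functionals of a Gaussian process, whose short proof we include.

\begin{prop}\label{scalar}
Let $(\sigma_1,\sigma_2)\ne(0,0)$, and let $\beta,z(0)\in\mathbb C$ and $F\in H^1(0,\delta;\mathbb C)$ be deterministic. Suppose that
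\begin{equation}\label{sde}
dz=(\beta z+bF)dt+(\sigma_1z+\sigma_2F)dB_t .
\end{equation}
If $\mathbb P(z(\delta)=0)>0$, then $z=0$ on $[0,\delta]$ almost surely.
\end{prop}

\begin{proof}
We first show that $z(\delta)=0$ a.s. If $\sigma_1=0$, then $z(\delta)$ is Gaussian and has an atom, so it is constant. If $\sigma_1\ne0$, then $y=z+(\sigma_2/\sigma_1)F$ solves $dy=(\beta y+F_1)dt+\sigma_1y\,dB_t$ with a deterministic $F_1\in L^2$. Thus
\[
y(\delta)=\mathcal E_\delta\Big(y(0)+\int_0^\delta\mathcal E_s^{-1}F_1(s)\,ds\Big),\qquad\mathcal E_s=e^{(\beta-\sigma_1^2/2)s+\sigma_1B_s}.
\]
Write $B=\sum_n\xi_nh_n$, the uniformly convergent L\'evy--Ciesielski series with independent standard Gaussian coefficients. When the other coefficients are fixed, $z(\delta)$ is an entire function of $\xi_n$. Its real zero set is therefore $\R$ or a null set. So, for each $n$, the indicator of $\{z(\delta)=0\}$ a.s.\ does not depend on $\xi_n$. Kolmogorov's zero--one law gives $\mathbb P(z(\delta)=0)=1$.

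Now the martingale $e^{-\beta t}z(t)-b\int_0^te^{-\beta s}F\,ds$ has a deterministic terminal value, so it is constant. Hence $\sigma_1z+\sigma_2F=0$. If $\sigma_2=0$, this says that $z=0$. Otherwise $z'=(\beta-b\sigma_1/\sigma_2)z$ and $z(\delta)=0$, so again $z=0$.
\end{proof}

\begin{thm}\label{noiseneg}
Suppose that Assumption \ref{A} holds, $(\sigma_1,\sigma_2)\ne(0,0)$, and $G$ contains $x_0+\overline{R_\theta}$. If $\int_{x_0+R_\theta}X_0\,dx\neq0$, then for every history $\eta$ and every admissible control $(u,v)$,
\[
\mathbb P\big(X(t)=0\text{ for all sufficiently large }t\big)=0 .
\]
In particular, $T^*=\infty$.
\end{thm}

\begin{proof}
We may take $x_0=0$. For $n\ge0$, let $\Omega_n$ be the event that $X(t)=0$ for all sufficiently large $t$ and that $\langle X(t),\varphi\rangle=0$ for all $t\ge n\delta$ and $\varphi\in\mathcal R$. The event in the theorem is $\bigcup_n\Omega_n$, and $\Omega_0$ is empty by the hypothesis on $X_0$. It suffices to prove that $\Omega_{n+1}\subset\Omega_n$ up to a null set. Put $\tau=n\delta$.

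{\bf Step 1: The space average vanishes one delay earlier.} Let $\varphi\in C_c^\infty(R_\theta)$ be real and radial. On $\Omega_{n+1}$, the continuous semimartingale $\langle X,\varphi\rangle$ vanishes after time $\tau+\delta$. Its quadratic variation is then constant, and hence so are its martingale part and its finite variation part. Since $\Delta\varphi\in\mathcal R$, $\langle u,\varphi\rangle=0$ and $b\ne0$, we get $M\langle KX,\varphi\rangle=0$ after time $\tau+\delta$.

Apply Proposition \ref{invM} to a countable dense family of such $\varphi$. Almost surely on $\Omega_{n+1}$,
\begin{equation}\label{KX}
\langle KX(t),\varphi\rangle=0\quad(\varphi\in\mathcal R)\qquad\text{and}\qquad\langle X(t),k\rangle=KX(t,0)=0\qquad\text{for all }t\ge\tau .
\end{equation}
The second identity follows from the first because $KX(t)$ is continuous in $x$.

{\bf Step 2: The scalar equations.} Fix a zero $\mu$ of $\mathsf k$ and put $z_m=\langle X,\phi_{\mu,m}\rangle$. We show by induction on $m$ that $z_m=0$ on $[\tau,\tau+\delta]$, a.s.\ on $\Omega_{n+1}$. For $m=0$ this is \eqref{KX}.

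Let $m\ge1$ and $\beta=a-\mu/2$. By Proposition \ref{complete}, we may test \eqref{SPDE} with $\phi_{\mu,m}$, and the controls drop out:
\[
dz_m=\big(\beta z_m+\tfrac12z_{m-1}+b\langle SX,\phi_{\mu,m}\rangle\big)dt+\big(\sigma_1z_m+\sigma_2\langle SX,\phi_{\mu,m}\rangle\big)dB_t .
\]
For $\tau\le t\le\tau+\delta$ define
\[
F(t)=\int_{t-\delta}^{\tau}e^{-\rho_1(t-s)}\langle KX(s),\phi_{\mu,m}\rangle\,ds .
\]
This is an $\mathscr F_\tau$-measurable element of $H^1(\tau,\tau+\delta)$. By \eqref{KX}, $\langle SX,\phi_{\mu,m}\rangle=F$ on $[\tau,\tau+\delta]$, a.s.\ on $\Omega_{n+1}$.

Let $z$ solve \eqref{sde} on $[\tau,\tau+\delta]$ with this $F$ and with $z(\tau)=z_m(\tau)$. The difference $z_m-z$ solves a linear equation with zero initial value, whose forcing terms vanish on the whole interval a.s.\ on $\Omega_{n+1}$. A stochastic integral vanishes a.s.\ on the event where its integrand vanishes identically. So variation of constants gives $z_m=z$ a.s.\ on $\Omega_{n+1}$, and in particular $z(\tau+\delta)=0$ there.

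The increments of $B$ after $\tau$ are independent of $\mathscr F_\tau$. Proposition \ref{scalar}, applied conditionally on $\mathscr F_\tau$, therefore gives
\[
\mathbb P\big(z(\tau+\delta)=0,\ z\not\equiv0\big)=0 .
\]
This completes the induction.

{\bf Step 3: Conclusion.} The zeros of $\mathsf k$ are countable. By Step 2 and Proposition \ref{complete}, a.s.\ on $\Omega_{n+1}$ we have $\langle X(t),\varphi\rangle=0$ for all $\varphi\in\mathcal R$ and $t\in[\tau,\tau+\delta]$. Hence $\Omega_{n+1}\subset\Omega_n$ up to a null set.
\end{proof}

\section{Applications}

We now compute $T^*$ for several reserves. In each example, $D$ is any bounded open set for which Assumption \ref{A} holds. The answer never depends on $D$, $a$, $\rho_1$, $\rho_2$ or the value of $b\ne0$.

\begin{example}[Balls]
Let $G$ be a closed ball of radius $r>0$. Then
\[
T^*=\begin{cases}
\delta\big(\lfloor r/\theta\rfloor+1\big), &\sigma_1=\sigma_2=0;\\
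\delta, &(\sigma_1,\sigma_2)\ne(0,0),\ r<\theta;\\
\infty, &(\sigma_1,\sigma_2)\ne(0,0),\ r\ge\theta .
\end{cases}
\]
The upper bounds follow from Proposition \ref{convex} and Theorems \ref{suff} and \ref{noisepos}. The lower bounds follow from Theorem \ref{nec}(i) if $r<\theta$, and from Theorems \ref{nec}(ii) and \ref{noiseneg} if $r\ge\theta$. For $r\ge\theta$, the minimal time thus jumps from a finite value to infinity under arbitrarily weak noise.
\end{example}

\begin{example}[Convex and thickened reserves]
Let $\sigma_1=\sigma_2=0$. If $G$ is convex with nonempty interior and diameter $\ell$, then Proposition \ref{convex} and Theorems \ref{suff} and \ref{nec} give
\[
\delta\lceil\ell/(2\theta)\rceil\le T^*\le\delta\big(\lfloor\ell/(2\theta)\rfloor+1\big).
\]
The two sides agree unless $\ell\in2\theta\mathbb N$. Outside these exceptional diameters, a long reserve takes as much time as the ball of the same diameter, however thin it is.

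The bounds typically agree for nonconvex reserves as well. Let $G_r=G+\overline{R_r}$ for $0<r\le r_0$, where $G_{r_0}$ satisfies Assumption \ref{A}. The function $r\mapsto N(G_r)$ is bounded, nondecreasing and integer valued, and $G_{r'}\subset G_r^\circ$ for $r'<r$. Hence the reserve $G_r$ has $T^*=\delta N(G_r)$ for all but finitely many $r\in(0,r_0]$.
\end{example}

\begin{example}[Two nonconvex reserves]\mbox{}
\begin{enumerate}[(i)]
\item Let $G=\{r_1\le|x|\le r_2\}$ with $r_1>0$ and $0<r_2^2-r_1^2<\theta^2$. The function $l\mapsto|x+l\theta\nu|^2$ is quadratic with leading coefficient $\theta^2$, so it varies by at least $\theta^2$ over any three integers. Thus each progression meets $G$ at most twice. For a finitely supported $c\neq0$, the supports of $c$ and $Jc$ together contain at least three points. Hence $N(G)=1$, and $T^*=\delta$ for all $\sigma_1,\sigma_2$, however large the diameter is.
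\item Let $d=1$, $\sigma_1=\sigma_2=0$, $0<\varepsilon<\theta/2$, and $G=\bigcup_{1\le|l|\le n}[l\theta-\varepsilon,l\theta+\varepsilon]$. Every nonempty index set in Definition \ref{index} is a translate of $A=\{\pm1,\dots,\pm n\}$. An odd sequence supported in $\{\pm1\}$ shows that $\kappa(A)\ge n$. If $c$ and $J^nc$ are both supported in $A$, then $c$ is also supported in $\{0\}$, so $c=0$. Hence $\kappa(A)=n$ and $T^*=n\delta$, however small the measure of $G$ is.
\end{enumerate}
\end{example}

\begin{remark}\mbox{}
\begin{enumerate}[(i)]
\item Replacing $K$ by the identity gives the moving average of \cite[Example 2.1]{GHWZ}. If $X$ comes to rest at a time $T$, repeated use of Proposition \ref{invM} for $\mathbb EX$ on $G^\circ$ then forces $\eta=0$ on $G^\circ$. So $T^*=\infty$ whenever $G^\circ\ne\emptyset$.
\item Replacing $M$ by the identity and taking $\rho_2=0$ gives, up to a constant factor, the space mean of \cite{AHO}. For $\sigma_1=\sigma_2=0$, the proof of Theorem \ref{suff} then produces a trajectory vanishing for $t\ge(N+1)\varepsilon$, so $T^*=0$. The formula $\delta\lceil\ell/(2\theta)\rceil$ connects these two cases, which correspond to $\theta\to0$ and $\delta\to0$.
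\item With noise, we have not decided whether $T^*$ is finite when $N(G)\ge2$ and $G$ contains no closed ball of radius $\theta$. We have also not treated jump noise, or reserves that come within distance $\theta$ of $\partial D$.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{AHO}
Agram, N., Hilbert, A. \& {\O}ksendal, B.
\newblock SPDEs with space-mean dynamics.
\newblock {\em arXiv:1807.07303}, 2018. (Later version, with K.~Makhlouf: SPDEs with space interactions and application to population modelling.)

\bibitem{ABDM}
Ammar Khodja, F., Bouzidi, C., Dupaix, C. \& Maniar, L.
\newblock Null controllability of retarded parabolic equations.
\newblock {\em Mathematical Control and Related Fields}, 4: 1--15, 2014.

\bibitem{BLR}
Bardos, C., Lebeau, G. \& Rauch, J.
\newblock Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary.
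\newblock {\em SIAM Journal on Control and Optimization}, 30: 1024--1065, 1992.

\bibitem{CCEM}
Cardona, D., Chorfi, S. E., Et-tahri, F. \& Maniar, L.
\newblock Controllability of nonlocal partial differential equations.
\newblock {\em arXiv:2610.38933}, 2026.

\bibitem{CZZ}
Chaves-Silva, F. W., Zhang, X. \& Zuazua, E.
\newblock Controllability of evolution equations with memory.
\newblock {\em SIAM Journal on Control and Optimization}, 55: 2437--2459, 2017.

\bibitem{CL}
Coron, J.-M. \& Lissy, P.
\newblock Local null controllability of the three-dimensional Navier--Stokes system with a distributed control having two vanishing components.
\newblock {\em Inventiones Mathematicae}, 198: 833--880, 2014.

\bibitem{DL}
Dehman, B. \& Lebeau, G.
\newblock Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time.
\newblock {\em SIAM Journal on Control and Optimization}, 48: 521--550, 2009.

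\bibitem{ELT}
Ervedoza, S., Le Balc'h, K. \& Tucsnak, M.
\newblock Reachability results for perturbed heat equations.
\newblock {\em Journal of Functional Analysis}, 283: 109666, 2022.

\bibitem{FLZ}
Fern\'andez-Cara, E., L\"u, Q. \& Zuazua, E.
\newblock Null controllability of linear heat and wave equations with nonlocal spatial terms.
\newblock {\em SIAM Journal on Control and Optimization}, 54: 2009--2019, 2016.

\bibitem{GHWZ}
Gou, Z., Huang, N.-J., Wang, M.-H. \& Zhang, Y.-J.
\newblock A stochastic optimal control problem governed by SPDEs via a spatial-temporal interaction operator.
\newblock {\em arXiv:2003.02416}, 2020.

\bibitem{GI}
Guerrero, S. \& Imanuvilov, O. Yu.
\newblock Remarks on non controllability of the heat equation with memory.
\newblock {\em ESAIM: Control, Optimisation and Calculus of Variations}, 19: 288--300, 2013.

\bibitem{Ho}
H\"ormander, L.
\newblock The Analysis of Linear Partial Differential Operators I, 2nd ed.
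\newblock {\em Springer}, Berlin, 1990.

\bibitem{IP}
Ivanov, S. \& Pandolfi, L.
\newblock Heat equation with memory: lack of controllability to rest.
\newblock {\em Journal of Mathematical Analysis and Applications}, 355: 1--11, 2009.

\bibitem{Jo}
Jones, B. F., Jr.
\newblock A fundamental solution for the heat equation which is supported in a strip.
\newblock {\em Journal of Mathematical Analysis and Applications}, 60: 314--324, 1977.

\bibitem{Li}
Littman, W.
\newblock Boundary control theory for hyperbolic and parabolic partial differential equations with constant coefficients.
\newblock {\em Annali della Scuola Normale Superiore di Pisa (4)}, 5: 567--580, 1978.

\bibitem{LZZ}
L\"u, Q., Zhang, X. \& Zuazua, E.
\newblock Null control of heat equations with analytic memory kernels.
\newblock {\em arXiv:2511.02170}, 2025.

\bibitem{Ol}
Olive, G.
\newblock Compactness-uniqueness method for null controllability.
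\newblock {\em arXiv:2611.14790}, 2026.

\bibitem{Sc}
Schwartz, L.
\newblock Th\'eorie g\'en\'erale des fonctions moyenne-p\'eriodiques.
\newblock {\em Annals of Mathematics}, 48: 857--929, 1947.

\bibitem{SV}
Souza, D. A. \& Vanlaere, R.
\newblock Lack of null-controllability and of regularizing effect for the heat equation with space-dependent memory.
\newblock {\em arXiv:2612.26463}, 2026.

\bibitem{TZ}
Tang, S. \& Zhang, X.
\newblock Null controllability for forward and backward stochastic parabolic equations.
\newblock {\em SIAM Journal on Control and Optimization}, 48: 2191--2216, 2009.

\bibitem{WZZ}
Wang, G., Zhang, Y. \& Zuazua, E.
\newblock Observability for heat equations with time-dependent analytic memory.
\newblock {\em arXiv:2101.10615}, 2021.

\bibitem{ZG}
Zhou, X. \& Gao, H.
\newblock Interior approximate and null controllability of the heat equation with memory.
\newblock {\em Computers \& Mathematics with Applications}, 67: 602--613, 2014.

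\end{thebibliography}
\end{document}
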